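\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\gmax}{g_{\max}}
\newcommand{\est}{\widehat{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Byzantine Secretary Theorem\\
for Packing Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online Packing Integer Programs (PIPs) with $n$ columns, $d$
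constraints and capacity $B$, where some columns arrive at random times and
the rest at times fixed by an adversary. Argue, Gupta, Molinaro and Singla
showed that polylogarithmic capacity is enough to collect a constant fraction
of the optimum of the random columns, the most valuable one excluded.

We give a short, self-contained proof of this theorem for
$B=\Omega(\log(nd))$. The algorithm is a clock-driven form of the exponential
prices of Ghuge, Singla and Wang. The analysis consists of two deterministic
inequalities and one identity, obtained by postponing a single column. It uses
no regret bound and no concentration inequality. The same identity, together
with a weighted-median search, lowers the required capacity to
$\Omega(\log d+\log\log n)$ and recovers the high-probability form of the
theorem for smooth instances.
\end{abstract}

\section{Introduction}

An online allocation algorithm holds limited supplies of several resources, and
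must grant or refuse each request before it sees the next. The underlying
offline problem is the \emph{packing integer program} (PIP)
\begin{equation}\label{eq:pip}
  \max\{\ip{c}{x} \mid Ax\le b,\ x\in\{0,1\}^n\},
  \qquad A\in[0,1]^{d\times n},\quad c\ge 0,
\end{equation}
with one column per request. Write $B:=\min_j b_j$. When $B$ is large and the
columns come in random order, nearly all of the optimum can be collected
online~\cite{KRTV14,AD15,GM16}.

The \emph{Byzantine secretary} model~\cite{BGSZ20} keeps only part of this
randomness. A hidden set $\G$ of \emph{green} columns arrive at independent
uniform times in $[0,1]$. All other columns are \emph{red}, and the adversary
schedules them in advance. The benchmark is $\OPT(\G\setminus\gmax)$, the
optimum over the green columns other than the most valuable one. Argue, Gupta,
Molinaro and Singla~\cite{AGMS22} proved that a constant fraction of this
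benchmark is attainable.

Their proof nests a low-regret algorithm inside the multiscale experts
algorithm of~\cite{BDHN19}. It passes non-smooth instances to the knapsack
algorithm of~\cite{BGSZ20}, and it combines several concentration inequalities
to control the correlation between the current prices and the next green
column. Ghuge, Singla and Wang~\cite{GSW25} later replaced the learning by
explicit exponential prices and improved the ratio to $1-\varepsilon$. They
meet the same correlation, and handle it by concentration for sampling without
replacement and a restart at the midpoint. This suggests a question:
\begin{quote}
\emph{Is any concentration needed to get a constant fraction of the green
optimum?}
\end{quote}
We show that none is.

\subsection{Our Results}

\textbf{The Main Theorem.} We prove the main theorem of Argue et
al.~\cite[Theorem~1.1]{AGMS22} in the following explicit form. Throughout,
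$n\ge2$ and logarithms are in base $2$.

\begin{theorem}[Robust PIPs]\label{thm:main}
Suppose $B\ge 2\log(72n^3d)$. In the Byzantine secretary model, some online
algorithm always returns a feasible solution of~\eqref{eq:pip} and has expected
value at least $\frac1{144}\OPT(\G\setminus\gmax)$.
\end{theorem}

The whole proof is in \S\ref{sec:main}, and it invokes no outside result. The
hypothesis is weaker than that of~\cite{AGMS22}. Their informal statement
suppresses $d$, and their formal ones (Lemma~2.2 and Theorem~2.3 there) require
both $B\ge\mathrm{poly}(\log n)$ and $B=\Omega(\log d\cdot\log\log n)$.

\medskip\noindent
\textbf{Smaller Capacities.} Argue et al.\ also give versions of their theorem
for an algorithm that knows $\OPT(\G)$ within a factor of $n$. In these the
capacity grows only doubly logarithmically in $n$. A second short argument
proves them too. Call an instance \emph{smooth} if the green columns of value
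above $\OPT(\G)/B$ have total value at most $\OPT(\G)/2$.

\begin{theorem}[Robust PIPs with Smaller Capacities]\label{thm:small}
There is an absolute constant $C$ such that, for $B\ge C(\log d+\log\log 2n)$,
online algorithms that are always feasible achieve:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] expected value $\Omega(\OPT(\G\setminus\gmax))$;
\item[(ii)] expected value $\Omega(\OPT(\G))$, given an estimate of $\OPT(\G)$
  within a factor of $n$;
\item[(iii)] value $\Omega(\OPT(\G))$ with probability at least $1-\delta$,
  given such an estimate, if the instance is smooth and $B\ge C\log(1/\delta)$.
\end{itemize}
\end{theorem}

(See \S\ref{sec:small} for the proof.) Part~(ii) is Theorem~1.2(i)
of~\cite{AGMS22}, with the product $\log d\cdot\log\log n$ replaced by a sum.
Part~(iii) is the guarantee of their Theorem~2.3, which assumes the larger
capacity $\Omega(K\log(dK/\delta))$ with $K=\Omega(\log\log n)$. As far as we
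know, part~(i) is new at this capacity. Our subject is the constant-factor
theorem: we do not reprove the ratios close to $1$
of~\cite[Theorem~1.2(ii)]{AGMS22} and~\cite{GSW25}.

\subsection{Our Techniques}

\paragraph{Postponing one item.}
The price that a green item faces depends only on earlier arrivals. So if the
item arrives in the middle third of the horizon, it samples a uniformly random
point of the price curve \emph{of the run without it}. That curve differs from
item to item. However, it equals the true curve whenever the item arrives in
the last third, which has probability $1/3$. Hence, at the loss of a factor
$3$, all green items can be charged against one common vector, the time average
of the true prices. At that vector, the cost of the green optimum is bounded by
feasibility alone. This observation (Lemma~\ref{lem:postpone}) replaces the
analysis of sampling without replacement.

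\paragraph{Prices that decay.}
Each price doubles per unit of load and decays at rate $B$. The total increase
in the prices is at most the value collected, and the total decay is $B$ times
their integral. So on average the prices are low, unless we have already
collected a large value. This holds for every arrival order, so the red items
need no separate treatment.

\paragraph{A weighted median.}
Such prices use up $\Theta(\log n)$ capacity in climbing to the right scale.
For Theorem~\ref{thm:small} we instead jump among $O(\log n)$ candidate scales
by taking weighted medians. In a constant fraction of the steps, either the
scale is high and we sell a lot at it, or it is low and we stay open to green
items. This too holds for every arrival order.

\subsection{Further Related Work}

Exponential prices for online packing go back to~\cite{AAP93}. The closest work
to \S\ref{sec:main} is~\cite{GSW25}. From it we take unnormalized prices that
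are exponential in the load minus a target load, and the fact that such prices
enforce feasibility by themselves. Our target load follows the clock, and our
contribution is the analysis. Bounding value through revenue and utility is
standard for posted prices~\cite{FGL15}, and~\cite{EHKS18} does so with prices
that fall in continuous time. Lemma~\ref{lem:postpone} is an elementary form of
the hazard-rate formula for a uniform random time. Comparing with the run in
which one element is absent is also a familiar device, e.g., from~\cite{DJK13}.
The way we obtain a rough estimate (Lemma~\ref{lem:reduction}) is
from~\cite{BGSZ20,AGMS22}.

In \S\ref{sec:small}, the normalized prices and the selection rule
follow~\cite{AD15,GM16,AGMS22}, and the time intervals and the grid of scales
follow~\cite{AGMS22}. Weights and medians are classical tools for searching
with errors~\cite{RMKWS80,DTUW19}, and the proof of Lemma~\ref{lem:median} is
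the weighted-majority calculation of~\cite{LW94}. An unweighted median search
appears in the single-item algorithm of~\cite{AGMS22}.

\section{Byzantine Packing Integer Programs}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Scaling row $j$ by $B/b_j$, we
may take all capacities equal to $B$. Item $i$ has value $c_i\ge0$, column
$a_i\in[0,1]^d$ and arrival time $t_i$. The items, their colors and the red
times are fixed before the green times are drawn. As in~\cite{BGSZ20,AGMS22},
the algorithm knows $n$ and sees times but not colors. Red items with equal
times are presented in a fixed order, and we ignore the null event that a green
item ties with another item.

For a set $S$ of items, let $\OPT(S)$ be the value of the linear relaxation
of~\eqref{eq:pip} on $S$, which is at least the integer optimum. Write
$\OPT:=\OPT(\G)$, assume it is positive, and fix $x\in[0,1]^{\G}$ with
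\[
  \sum_{i\in\G}x_ic_i=\OPT
  \qquad\text{and}\qquad
  \sum_{i\in\G}x_ia_{ij}\le B\quad\text{for all } j.
\]
We write $\Alg$ for the total value picked by the algorithm under discussion.

\subsection{Algorithm Outline}

The algorithm works in the window $W:=[\frac13,\frac23)$, and $\G(W)$ denotes
the set of green items arriving in it. The time before $W$ serves only to find
a rough estimate.

\begin{assumption}[Rough Estimate]\label{ass:est}
The algorithm has a number $\est$, given in advance or determined by the
arrivals before time $\frac13$, that always lies in $[\OPT/n,\ n\cdot\OPT]$.
\end{assumption}

\begin{lemma}[Reduction to a Rough Estimate]\label{lem:reduction}
Let $B\ge1$ and $\rho\le1$. Suppose an algorithm is feasible for every
$\est>0$, and has expected value at least $\rho\cdot\OPT$ under
Assumption~\ref{ass:est}. Then some feasible algorithm, given no estimate, has
expected value at least $\frac\rho6\OPT(\G\setminus\gmax)$ on every instance.
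\end{lemma}

We prove this in \S\ref{sec:reduction}. With it, Theorem~\ref{thm:main} follows
from the next statement.

\begin{theorem}[Algorithm with a Rough Estimate]\label{thm:prices}
Suppose $B\ge2\log(72n^3d)$. Algorithm~\ref{alg:prices} satisfies:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[i.] (Feasibility) For every $\est>0$, no load ever exceeds $B$.
\item[ii.] (Value) Under Assumption~\ref{ass:est}, $\E[\Alg]\ge\OPT/24$.
\end{itemize}
\end{theorem}

\begin{algorithm}[H]
\caption{\textsc{DecayingPrices}$(\est)$}\label{alg:prices}
\begin{algorithmic}[1]
\State Let the load $L\in\mathbb{R}^d$ be the sum of the columns picked so far.
  At time $t\in W$, resource $j$ has price
  \[ p_j:=\frac{\est}{18nd}\cdot 2^{L_j}\cdot e^{-B(t-1/3)} . \]
\State Pick an item $i$ arriving in $W$ if and only if
  $\min\{c_i,\,n\est\}\ge\ip{p}{a_i}$ at the current prices.
\end{algorithmic}
\end{algorithm}

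\subsection{Postponing One Item}

Let $f$ be a bounded function on $W$ that depends (measurably) on the arrival
times. Call it \emph{predictable} if each $f(t)$ is determined by which items
arrive strictly before $t$, and when. Let $\bar f:=3\int_W f(t)\,dt$ denote its
average over $W$.

\begin{lemma}[Postponement]\label{lem:postpone}
For every predictable $f$ and every green item $i$,
\begin{equation}\label{eq:postpone}
  \E\big[f(t_i)\,\one(t_i\in W)\big]
  =\E\big[\bar f\cdot\one(t_i\ge\tfrac23)\big].
\end{equation}
Consequently, every predictable $p:W\to\mathbb{R}^d_{\ge0}$ satisfies
\begin{equation}\label{eq:cost}
  \E\sum_{i\in\G(W)}x_i\ip{p(t_i)}{a_i}\ \le\ 3B\;\E\int_W\|p(t)\|_1\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Fix the times of all items but $i$, and let $h$ be the function $f$ obtained
when $t_i=1$. By predictability, whatever $t_i$ is, $f(t)=h(t)$ for all
$t\le t_i$. Thus $f(t_i)=h(t_i)$ when $t_i\in W$, and $\bar f=\bar h$ when
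$t_i\ge\frac23$. Averaging over $t_i$, both sides of~\eqref{eq:postpone} equal
$\int_W h(t)\,dt$.

Now apply~\eqref{eq:postpone} to $f(t)=\ip{p(t)}{a_i}\ge0$ and drop the
indicator on the right. This bounds the left side of~\eqref{eq:cost} by
$\E\ip{\bar p}{\sum_{i\in\G}x_ia_i}\le B\,\E\|\bar p\|_1$, which is its right
side.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
\emph{Feasibility.} Fix a resource $j$. The items with $a_{ij}<1/n$ together
use at most one unit of it, so we may assume that some item with
$a_{ij}\ge1/n$ is picked. Just before the last such item is picked we have
$p_j/n\le n\est$, and hence
\[
  2^{L_j}\ \le\ 18n^3d\cdot e^{B/3}\ \le\ 18n^3d\cdot 2^{B/2}\ \le\ 2^{B-2}.
\]
That item adds at most $1$ to $L_j$, and all later items add at most $1$ in
total.

\medskip\noindent
\emph{Value.} Let $p(t)$ be the price vector at time $t$, before any item
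arriving at $t$ is handled. It is predictable. The sum $\|p\|_1$ starts at
$\est/(18n)\le\OPT/18$, and between picks its derivative is $-B\|p\|_1$. Since
$2^z\le1+z$ on $[0,1]$, picking item $i$ raises it by at most
$\ip{p}{a_i}\le c_i$. As the sum stays positive,
\begin{equation}\label{eq:revenue}
  B\int_W\|p(t)\|_1\,dt\ \le\ \frac{\OPT}{18}+\Alg .
\end{equation}
A green item has $c_i\le\OPT\le n\est$, so in $W$ it is rejected only if
$c_i<\ip{p(t_i)}{a_i}$. Therefore
\begin{equation}\label{eq:utility}
  \Alg\ \ge\sum_{i\in\G(W)}x_i\big(c_i-\ip{p(t_i)}{a_i}\big),
\end{equation}
because the term of a picked item is at most $c_i$, and that of a rejected item
is at most $0$. Taking expectations in~\eqref{eq:utility}, and
using~\eqref{eq:cost} and then~\eqref{eq:revenue},
\[
  \E[\Alg]\ \ge\ \frac{\OPT}{3}-3\Big(\frac{\OPT}{18}+\E[\Alg]\Big).
\]
This rearranges to $\E[\Alg]\ge\OPT/24$.
\end{proof}

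\subsection{Finding the Estimate}\label{sec:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Toss a fair coin. On heads, pick only the $k$-th arrival, for a uniformly
random $k\in\{1,\dots,n\}$. On tails, run the given algorithm with $\est$ equal
to the largest value seen before time $\frac13$, picking nothing if no positive
value was seen. Both branches are feasible.

Let $V:=\OPT(\G\setminus\gmax)$, which we may assume is positive. If some item
has value above $nV$, heads alone contributes $V/2$ to the expectation.
Otherwise, condition on any arrival time for $\gmax$ in $[0,\frac13)$ and
regard $\gmax$ as red. This is a Byzantine instance with green optimum $V$, in
which always $V/n\le c_{\gmax}\le\est\le nV$. So Assumption~\ref{ass:est} holds
for it, and tails contributes at least $\frac12\cdot\frac13\cdot\rho V$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

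\section{Refined Capacity Bounds for Byzantine Packing Integer Programs}
\label{sec:small}

We now prove Theorem~\ref{thm:small}, keeping the notation of
\S\ref{sec:main}. Define
\[
  \Gamma:=\Big\{\frac{2^k\,\est}{400B}\ :\ k\in\mathbb{Z},\
     |k|\le\lceil\log n\rceil\Big\}
  \qquad\text{and}\qquad
  K:=\lceil7\log|\Gamma|\rceil=O(\log\log 2n).
\]

\begin{theorem}\label{thm:median}
Suppose $B\ge4\max\{K,\log d\}$. Algorithm~\ref{alg:median} satisfies:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[i.] (Feasibility) For every $\est>0$, no load ever exceeds $B$.
\item[ii.] (Value) Under Assumption~\ref{ass:est}, $\E[\Alg]=\Omega(\OPT)$.
\item[iii.] (High Probability) If moreover the instance is smooth and
  $B\ge384(K+\log(2/\delta))$, where $\delta\in(0,1)$, then
  $\Alg=\Omega(\OPT)$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

This gives parts (ii) and (iii) of Theorem~\ref{thm:small}, and
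Lemma~\ref{lem:reduction} then gives part~(i). If the estimate is only within a
factor $n^q$ for a constant $q$, the same proof applies with
$|k|\le\lceil q\log n\rceil$ in the definition of $\Gamma$.

\subsection{Algorithm}

Split $W$ into $K$ intervals $I_1,\dots,I_K$ of equal length, each closed on
the left and open on the right. Given the current load $L$, let
$\lambda_j:=2^{L_j}/\sum_{j'}2^{L_{j'}}$. The \emph{size} of an item $i$ is
$s_i:=\ip{\lambda}{a_i}\in[0,1]$, evaluated when it arrives. Given weights on
$\Gamma$, a \emph{weighted median} is a candidate $\gamma\in\Gamma$ such that
each of the sets $\{\gamma'\le\gamma\}$ and $\{\gamma'\ge\gamma\}$ carries at
least half of the total weight.

\begin{algorithm}[H]
\caption{\textsc{MedianPrices}$(\est)$}\label{alg:median}
\begin{algorithmic}[1]
\State Give every candidate in $\Gamma$ weight $1$.
\For{interval $r=1,\dots,K$}
  \State Let $\gamma_r$ be the smallest weighted median.
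  \State In $I_r$, pick each item with $c_i\ge\gamma_rs_i$, until the sizes
    picked in $I_r$ sum to at least $\frac{B}{4K}$.
  \State If that sum is reached, call $I_r$ \emph{full} and halve the weight of
    every $\gamma\le\gamma_r$.
  \State Otherwise, halve the weight of every $\gamma\ge\gamma_r$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:median}
In every run, every candidate is halved at least $K/4$ times.
\end{lemma}

\begin{proof}
Each interval halves candidates that carry at least half of the weight. So the
final total weight is at most $|\Gamma|(3/4)^K\le2^{K/7}(3/4)^K\le2^{-K/4}$,
and the same bound holds for each single weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}(i) and (ii)]
\emph{Feasibility.} Picking item $i$ multiplies $\sum_j2^{L_j}$ by at most
$1+s_i\le e^{s_i}$. The picked sizes sum to at most
$K(\frac B{4K}+1)\le\frac B2$. Hence
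$2^{L_j}\le d\,e^{B/2}\le2^{B/4}\cdot2^{3B/4}$, that is, $L_j\le B$.

\medskip\noindent
\emph{Value.} By Assumption~\ref{ass:est} there is a candidate $\gamma^*$,
determined by $\est$, with $\frac{\OPT}{800}<\gamma^*B\le\frac{\OPT}{400}$.
Call $I_r$ \emph{cheap} if it never becomes full and $\gamma_r\le\gamma^*$, and
let $N$ be the number of cheap intervals. The weight of $\gamma^*$ is halved
only in cheap intervals and in full intervals with $\gamma_r\ge\gamma^*$. Each
of the latter yields value at least $\gamma^*B/(4K)$. So
Lemma~\ref{lem:median} gives
\begin{equation}\label{eq:revenue2}
  \Alg\ \ge\ \Big(\frac14-\frac NK\Big)\frac{\OPT}{3200}.
\end{equation}
For $t\in I_r$, let $u(t):=1$ if $\gamma_r\le\gamma^*$ and the items arriving
before $t$ have not made $I_r$ full, and let $u(t):=0$ otherwise. A green item
with $u(t_i)=1$ is rejected only if $c_i<\gamma^*s_i$. So, as
in~\eqref{eq:utility},
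\begin{equation}\label{eq:utility2}
  \Alg\ \ge\sum_{i\in\G(W)}x_ic_i\,u(t_i)\ -\ \frac{\OPT}{400B}\cdot S,
  \qquad\text{where } S:=\sum_{i\in\G(W)}x_is_i .
\end{equation}

Let $\lambda(t)$ be the vector $\lambda$ given by the items picked strictly
before $t$. Both $\lambda$ and $u$ are predictable. Since
$\|\lambda(t)\|_1=1$, inequality~\eqref{eq:cost} gives $\E[S]\le B$. Since
$u=1$ throughout each cheap interval, \eqref{eq:revenue2} gives
$\bar u\ge N/K\ge\frac14-3200\,\Alg/\OPT$. Hence by~\eqref{eq:postpone}, every
green item $i$ has
\[
  \E\big[u(t_i)\one(t_i\in W)\big]
  =\E\big[\bar u\cdot\one(t_i\ge\tfrac23)\big]
  \ \ge\ \frac1{12}-\frac{3200\,\E[\Alg]}{\OPT}.
\]
Taking expectations in~\eqref{eq:utility2} now yields
$\E[\Alg]\ge\frac{\OPT}{12}-3200\,\E[\Alg]-\frac{\OPT}{400}$, so
$\E[\Alg]=\Omega(\OPT)$.
\end{proof}

\subsection{High Probability for Smooth Instances}

Inequalities \eqref{eq:revenue2} and~\eqref{eq:utility2} hold in every run, so
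it is enough to prove a tail bound for each term of~\eqref{eq:utility2}. The
bound for $S$ again comes from postponement.

\begin{claim}\label{cl:size}
$\Pr[S>2B]\le(e/4)^B$.
\end{claim}

\begin{proof}
Let $P(t):=\prod_{i\in\G(W):\,t_i<t}(1+x_is_i)$, which is predictable and at
most $2^n$. For $\tau\in[\frac13,\frac23]$, telescoping gives
\[
  P(\tau)=1+\sum_{i\in\G(W):\,t_i<\tau}x_i\ip{P(t_i)\lambda(t_i)}{a_i}.
\]
Applying~\eqref{eq:cost} to $p(t):=\one(t<\tau)P(t)\lambda(t)$, we get
$\E[P(\tau)]\le1+3B\int_{1/3}^{\tau}\E[P(t)]\,dt$. Gr\"onwall's inequality
(Lemma~\ref{lem:gronwall}) then gives $\E[P(\frac23)]\le e^B$. Since
$1+z\ge2^z$ on $[0,1]$, we have $P(\frac23)\ge2^S$, and Markov's inequality
finishes the proof.
\end{proof}

\begin{claim}\label{cl:value}
Suppose the instance is smooth. With probability at least $1-2^Ke^{-B/384}$,
every union $J$ of at least $K/8$ of the intervals satisfies
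$\sum_{i\in\G:\,t_i\in J}x_ic_i\ge\OPT/96$.
\end{claim}

\begin{proof}
Fix $J$; its length is at least $\frac1{24}$. Consider the variables
$\frac{B}{\OPT}\,x_ic_i\one(t_i\in J)$ for the green items with
$c_i\le\OPT/B$. They are independent and lie in $[0,1]$, and by smoothness
their sum has mean at least $B/48$. By Chernoff's bound
(Lemma~\ref{lem:chernoff}), the sum is below $B/96$ with probability at most
$e^{-B/384}$. There are at most $2^K$ choices of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}(iii)]
By the assumption on $B$, the failure probabilities in Claims~\ref{cl:size}
and~\ref{cl:value} are each at most $\delta/2$. Suppose neither failure occurs.
If $N<K/8$, then~\eqref{eq:revenue2} gives $\Alg\ge\OPT/25600$. Otherwise let
$J$ be the union of the cheap intervals. Since $u=1$ on $J$,
inequality~\eqref{eq:utility2} gives
$\Alg\ge\frac{\OPT}{96}-\frac{\OPT}{200}\ge\frac{\OPT}{200}$.
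\end{proof}

\appendix
\section{Useful Prior Results}

These two textbook facts are used only for Theorem~\ref{thm:median}(iii).

\begin{lemma}[Gr\"onwall]\label{lem:gronwall}
Let $\beta\ge0$, and let $\varphi$ be bounded and measurable on
$[\tau_0,\tau_1]$. If $\varphi(\tau)\le1+\beta\int_{\tau_0}^\tau\varphi(t)\,dt$
for all $\tau$ in this range, then
$\varphi(\tau_1)\le e^{\beta(\tau_1-\tau_0)}$.
\end{lemma}

\begin{lemma}[Chernoff]\label{lem:chernoff}
If $X$ is a sum of independent $[0,1]$-valued random variables and
$\E[X]\ge\mu\ge0$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\end{lemma}

{\small
\begin{thebibliography}{RMKWS80}

\bibitem[AAP93]{AAP93}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
Throughput-competitive on-line routing. In \emph{FOCS}, 1993.

\bibitem[AD15]{AD15}
S.~Agrawal and N.~R. Devanur.
Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.

\bibitem[AGMS22]{AGMS22}
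C.~J. Argue, A.~Gupta, M.~Molinaro, and S.~Singla.
Robust secretary and prophet algorithms for packing integer programs.
In \emph{SODA}, 2022. arXiv:2112.12920.

\bibitem[BDHN19]{BDHN19}
S.~Bubeck, N.~R. Devanur, Z.~Huang, and R.~Niazadeh.
Multi-scale online learning: Theory and applications to online auctions and
pricing. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem[BGSZ20]{BGSZ20}
D.~Bradac, A.~Gupta, S.~Singla, and G.~Zuzic.
Robust algorithms for the secretary problem.
In \emph{ITCS}, 2020. arXiv:1911.07352.

\bibitem[DJK13]{DJK13}
N.~R. Devanur, K.~Jain, and R.~D. Kleinberg.
Randomized primal-dual analysis of RANKING for online bipartite matching.
In \emph{SODA}, 2013.

\bibitem[DTUW19]{DTUW19}
D.~Dereniowski, S.~Tiegel, P.~Uzna\'nski, and D.~Wolleb-Graf.
A framework for searching in graphs in the presence of errors.
In \emph{SOSA}, 2019. arXiv:1804.02075.

\bibitem[EHKS18]{EHKS18}
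S.~Ehsani, M.~Hajiaghayi, T.~Kesselheim, and S.~Singla.
Prophet secretary for combinatorial auctions and matroids. In \emph{SODA}, 2018.

\bibitem[FGL15]{FGL15}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem[GM16]{GM16}
A.~Gupta and M.~Molinaro.
How the experts algorithm can help solve LPs online.
\emph{Math. Oper. Res.}, 41, 2016.

\bibitem[GSW25]{GSW25}
R.~Ghuge, S.~Singla, and Y.~Wang.
Single-sample and robust online resource allocation.
In \emph{STOC}, 2025. arXiv:2505.02963.

\bibitem[KRTV14]{KRTV14}
T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking.
Primal beats dual on online packing LPs in the random-order model.
In \emph{STOC}, 2014.

\bibitem[LW94]{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm. \emph{Inform. and Comput.}, 108, 1994.

\bibitem[RMKWS80]{RMKWS80}
R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann, and J.~Spencer.
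Coping with errors in binary search procedures.
\emph{J. Comput. System Sci.}, 20, 1980.

\end{thebibliography}
}

\end{document}
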